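# One exact semidefinite relaxation for all linear terms: generic separable trust region problems with a second quadratic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with a quadratic objective and two quadratic constraints whose Hessians are simultaneously diagonalizable. Their simple convex relaxation is exact only under conditions on the data, and we show that it can fail on an open set of linear terms of the objective. We assume that some nonnegative combination of the constraints is strictly convex, and that explicit nondegeneracy conditions hold. The latter are satisfied by almost all data and do not involve the linear term of the objective. We then prove that a moment relaxation of one fixed order is exact for every linear term. Hence the convex hull of the graph of the objective over the feasible region is semidefinite representable. The result persists under small non-diagonal perturbations of the objective Hessian. The order depends on the remaining data, and we give no explicit bound for it.

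*Keywords:* Quadratic problems, Trust region, Convex relaxations, Semidefinite representability

## 1. Introduction

This paper deals with convex relaxations of the problem

$$
\begin{aligned}
\min\quad & y^TQy+2c^Ty\\
& g_k(y):=\sum_{i=1}^n (a_{ki}y_i^2+2b_{ki}y_i)-u_k\le 0,\qquad k=1,2,
\end{aligned}\tag{1}
$$

whose feasible region we call $F$. If the Hessians of a quadratic objective and of two quadratic constraints are simultaneously diagonalizable (SD), a change of variables gives (1) with $Q=\mathrm{Diag}(q)$. The *simple relaxation* of this problem is

$$
\begin{aligned}
\min\quad & \sum_{i=1}^n (q_iz_i+2c_iy_i)\\
& \sum_{i=1}^n (a_{ki}z_i+2b_{ki}y_i)\le u_k, && k=1,2,\\
& y_i^2\le z_i, && i=1,\dots,n.
\end{aligned}\tag{2}
$$

It has the same value as the Shor relaxation (see [19]).

Ben-Tal and den Hertog [2] and Locatelli [11] proved that (2) is exact for a single constraint, and gave sufficient conditions for two. Further sufficient conditions appear in [6,12,19], and a sign condition for hidden convexity in [7]. Necessary and sufficient conditions are known for the Shor relaxation to give the optimal value of the Celis–Dennis–Tapia problem [1], or the convex hull of the epigraph [20]. These results tell us when the basic relaxation works, but do not replace it when it fails.

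Stronger relaxations for two ellipsoids are proposed in [4,5], without a general guarantee of exactness. Nie [15] proved that the moment hierarchy of Lasserre [10] converges finitely for generic data, at an order that may depend on the whole objective. The results of Helton and Nie [8] and of Kriel and Schweighofer [9] give bounds that are uniform in the objective, but need curvature or quadratic growth conditions.

We remove every condition on $c$, at the price of a larger relaxation. Suppose that a nonnegative combination of the constraints is strictly convex, and that $q,g_1,g_2$ satisfy the generic conditions of Assumption 2.1. We prove that **one moment relaxation of fixed order is exact for all $c\in\mathbb R^n$** (Theorem 3.1). Neither uniqueness of the minimizer, nor strict complementarity, nor second-order sufficiency is assumed. The same order works for all $Q$ near $\mathrm{Diag}(q)$, diagonal or not.

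In particular, the convex hull of the graph of the objective over $F$ is semidefinite representable, which is not true of all convex semialgebraic sets [18]. We do not bound the order, and we do not know whether the generic conditions can be dropped. For degenerate data, the criteria above are therefore not superseded.

Section 2 shows that (2) cannot have this property if the objective is nonconvex and the two quadrics meet. Section 3 states the main theorem. Section 4 describes the minimizers of one objective, Section 5 builds local certificates for nearby objectives, and Section 6 glues them together.

Uniformity in $c$ matters in applications. In the robust constraints with implementation errors of [2], the Hessian and the uncertainty set are fixed, while the linear term depends on the design variables. An exact robust counterpart thus needs one relaxation that serves all linear terms.

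## 2. The case of the simple relaxation

Let $a_i=(a_{1i},a_{2i})^T$, $b_i=(b_{1i},b_{2i})^T$, $g=(g_1,g_2)^T$ and $s_k=-g_k$. The following holds throughout.

**Assumption 2.1.**

(a) $F\neq\emptyset$, and $\hat g=\hat\lambda^Tg$ is strictly convex for some $\hat\lambda\ge0$.

(b) For each $i$, the vectors $a_i$ and $b_i$ are linearly independent.

(c) All square submatrices of the $3\times n$ matrix with columns $(q_i,a_{1i},a_{2i})^T$ are nonsingular.

(d) $\nabla g_k\ne0$ on $\{g_k=0\}$ for $k=1,2$, and $\nabla g_1,\nabla g_2$ are linearly independent on $\{g=0\}$.

Condition (a) allows a trust region together with an indefinite constraint. Conditions (b) and (c) fail only on a proper algebraic set of data, and (d) holds for almost all $(u_1,u_2)$ by Sard's theorem.

For $\theta\in\mathbb R$ and $\lambda\in\mathbb R^2$ put $\nu_i=\theta q_i+\lambda^Ta_i$. By (c),

$$
(\theta,\lambda)\neq0\ \Longrightarrow\ \text{at most two of }\lambda_1,\lambda_2,\nu_1,\dots,\nu_n\text{ vanish.}\tag{3}
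$$

**Proposition 2.1.** *Let $Q=\mathrm{Diag}(q)$ with some $q_i<0$, and let $\{g=0\}\neq\emptyset$. Then (2) is not exact for a nonempty open set of vectors $c$.*

**Proof.** Take $\theta=1$. After a small perturbation, $\hat\lambda>0$ and the ray through $\hat\lambda$ misses the finitely many points at which two of the $\nu_i$ vanish. Let $\lambda$ be the first point of this ray with $\nu\ge0$. Then $\lambda>0$, and $\nu_j=0$ for exactly one $j$.

By (d), for a small $\delta>0$ there is $x$ with $g(x)=-\delta a_j$. Set $c_i=-\nu_ix_i-\lambda^Tb_i$. The objective becomes

$$\gamma+\sum_i\nu_i(y_i-x_i)^2+\lambda^Ts(y)$$

for a constant $\gamma$. The point $y=x$, $z_j=x_j^2+\delta$, $z_i=x_i^2$ $(i\ne j)$ is feasible for (2) and has value $\gamma$.

A point of $F$ with value at most $\gamma$ would satisfy $y_i=x_i$ for $i\neq j$ and $g(y)=0$. This gives
$$a_j(y_j^2-x_j^2-\delta)+2b_j(y_j-x_j)=0,$$
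which is impossible by (b). Both feasible regions are compact, so there is a gap, and it persists for nearby $c$. □

## 3. The case of the moment relaxations

Let $\mathcal T_d$ be the cone of polynomials

$$
S_0+s_1S_1+s_2S_2+s_1s_2S_3,\tag{4}
$$

where the $S_l$ are sums of squares of polynomials and each term has degree at most $2d$. The moment relaxation of order $d$ is

$$
\min\{\,L(y^TQy+2c^Ty)\ :\ L(1)=1,\ L\ge0\text{ on }\mathcal T_d\,\},\tag{5}
$$

where $L$ ranges over linear functionals on the polynomials of degree at most $2d$. It is a semidefinite program whose feasible set does not involve the objective. For $d=1$ it is the Shor relaxation.

**Theorem 3.1.** *Under Assumption 2.1 there exist $d\ge1$ and $\varepsilon>0$, depending only on $q,g_1,g_2$, such that the following hold for every symmetric $Q$ with $\|Q-\mathrm{Diag}(q)\|\le\varepsilon$.*

*(i) Every polynomial $\theta\, y^TQy+2c^Ty+c_0$ that is nonnegative on $F$ belongs to $\mathcal T_d$.*

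*(ii) Problems (1) and (5) have the same optimal value for every $c\in\mathbb R^n$.*

*(iii) $\mathrm{conv}\{(y,y^TQy):y\in F\}=\{(L(y),L(y^TQy)):L\text{ feasible for (5)}\}$.*

Part (i) implies the other two. Evaluations at points of $F$ are feasible for (5), which gives one inclusion in (iii). By (i), the right-hand side of (iii) satisfies every affine inequality valid for the left-hand side, which is compact and convex. This gives the other inclusion, and (ii) follows. The rest of the paper proves (i).

## 4. The case of a single objective function

In this section and the next we fix a nonzero polynomial

$$
f(y)=\theta\sum_i q_iy_i^2+2c^Ty+c_0,\qquad f\ge0\text{ on }F.\tag{6}
$$

A *zero* always means a zero in $F$. By (d), each zero $x$ has a KKT multiplier $\lambda\ge0$. The quadratic $f+\lambda^Tg$ and its gradient vanish at $x$, so

$$
f(y)=\sum_i\nu_i(y_i-x_i)^2+\lambda_1s_1(y)+\lambda_2s_2(y).\tag{7}
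$$

Since $f\ne0$, we have $(\theta,\lambda)\neq0$, and (3) applies.

Let $H=\mathrm{Diag}(\nu)$. Let $T$ be the tangent space at $x$ of the manifold on which the constraints active at $x$ vanish. By (7), $H$ is positive semidefinite on $T$. We write $e_i$ for the unit vectors.

The first lemma is a separable form of the inertia results of Yuan [21] and Martínez [14].

**Lemma 4.1.** *At each zero, either $\nu\ge0$, or one $\nu_j$ is negative and all the others are positive.*

**Proof.** Suppose that $\nu_j<0$ and $\nu_i\le0$ with $i\ne j$, and let $\Pi=x+\mathrm{span}(e_i,e_j)$. Every vector of $T\cap\mathrm{span}(e_i,e_j)$ has $j$-th component zero. By (7), every $y\in\Pi\cap F$ at which the constraints active at $x$ vanish has $y_j=x_j$. In particular, some constraint is active.

If only $g_k$ is active, then $e_j\notin T$ gives $\partial_jg_k(x)\neq0$. Near $x$, the set $\Pi\cap\{g_k=0\}$ is a feasible curve parametrized by $y_i$. Along it $y_j$ is constant, which contradicts $a_{ki}\ne0$.

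If both are active, then $e_i\notin T$ by (b), so $T\cap\mathrm{span}(e_i,e_j)=\{0\}$. Hence $\Pi\cap\{\hat g=0\}$ is an ellipse, along which one of the $g_k$ changes sign at $x$. That function vanishes at a second point $x'$ of the ellipse, and $g(x')=0$. Then $x'_j=x_j$, so
$$a_i(x_i'^2-x_i^2)+2b_i(x_i'-x_i)=0.$$
By (b), $x'=x$, a contradiction. □

**Lemma 4.2.** *The polynomial $f$ has finitely many zeros.*

**Proof.** First suppose that $\nu\ge0$ at some zero $x$, and let $I=\{i:\nu_i=0\}$. By (7), every zero agrees with $x$ outside $I$ and satisfies $g_k=0$ whenever $\lambda_k>0$. By (3), at least $|I|$ multipliers are positive.

If $|I|\le1$, there are at most two zeros, because $a_{ki}\neq0$. If $|I|=2$, the zeros lie in a plane and satisfy $g=0$. Were there infinitely many, both $g_k$ would vanish on the ellipse $\hat g=0$ of that plane. They would then be proportional on the plane, contrary to (c).

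By Lemma 4.1 we may now assume that no $\nu_i$ vanishes at any zero. Put $w_i(\lambda)=c_i+\lambda^Tb_i$ and

$$
y_i(\lambda)=-\frac{w_i(\lambda)}{\nu_i(\lambda)},\qquad
\varphi(\lambda)=c_0-\lambda^Tu-\sum_i\frac{w_i(\lambda)^2}{\nu_i(\lambda)} .
$$

Then $\nabla\varphi(\lambda)=g(y(\lambda))$. A zero with multiplier $\lambda$ equals $y(\lambda)$, and $\varphi(\lambda)=0$. Suppose that infinitely many zeros share an active set. Their multipliers are distinct, so this set is nonempty.

*One active constraint $g_k$.* Then $\varphi$ vanishes identically on the $\lambda_k$-axis. If $\theta\neq0$, the roots of the $\nu_i$ on this axis are distinct by (c). Each $w_i$ must vanish at the root of $\nu_i$, so $y(\lambda)$ is constant, a contradiction. If $\theta=0$, let $\lambda_k\to\infty$ in $g_k(y(\lambda))=0$. The limit of $y(\lambda)$ satisfies $g_k=0$ and $\nabla g_k=0$, contrary to (d).

*Two active constraints and $\theta=0$.* Take two zeros $x\ne x'$. By (7), both multipliers are orthogonal to $\sum_ia_i(x_i-x_i')^2$, which is nonzero by (a). So all the multipliers are parallel. By the formula for $y(\lambda)$, all these zeros lie on a line. But a line meets $\{\hat g=0\}$ in at most two points.

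*Two active constraints and $\theta\ne0$.* The polynomial $P=\varphi\prod_i\nu_i$ has degree at most $n+1$. On the line $\nu_i=0$ it equals $-w_i^2\prod_{l\neq i}\nu_l$. By (b) and (c), these factors are nonconstant on the line, and by (3) the $\nu_l$ have distinct roots there. So the restriction has degree $n+1$. Its only multiple root is the point $p_i$ where $w_i=\nu_i=0$, with multiplicity at most three.

Now $P$ and $\nabla P$ vanish at infinitely many multipliers. Hence infinitely many of these lie on a curve $R=0$, where $R$ is irreducible over $\mathbb C$ and $R^2$ divides $P$. Restriction to $\nu_i=0$ preserves the degree of $P$, and thus of $R$. It follows that $R=0$ is a line through every $p_i$. On such a line each ratio $w_i/\nu_i$ is constant, again a contradiction. □

## 5. The case of nearby objective functions

We need certificates that stay bounded along a sequence of objectives. An *admissible function* near a real point is a sequence $\phi=(\phi_r)$ of functions that are holomorphic on a common complex neighborhood, real at real points, and uniformly convergent. Its limit is denoted by $\bar\phi$.

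Identities and inequalities are meant for every $r$, and inequalities at real points only. We freely shrink neighborhoods and pass to subsequences. If $\bar\phi$ is positive at the base point, then $\phi$ is the square of an admissible function.

We use the following *splitting* argument. Let $\phi(t,z)$ be admissible, with $\nabla_z\bar\phi(0)=0$ and $\nabla_z^2\bar\phi(0)\succ0$. The implicit function theorem gives an admissible solution $z(t)$ of $\nabla_z\phi=0$. Taylor's formula gives

$$
\phi(t,z)=\phi(t,z(t))+(z-z(t))^TK(t,z)(z-z(t)),
$$

with $K$ admissible and $\bar K(0)\succ0$. By Cholesky factorization, the last term is a sum of squares of admissible functions.

For a pair $P=(P_1,P_2)$ we write $|P|^2=P_1^2+P_2^2$.

**Lemma 5.1.** *Let $\phi(t)$ be admissible near $0\in\mathbb R$, with $\bar\phi\not\equiv0$. Then each $\phi_r$ vanishes at finitely many points near $0$. If $\phi\geq0$, then $\phi=|P|^2$. If $\phi\ge0$ for $t\ge0$, then $\phi=|P|^2+t|\tilde P|^2$. Here $P$ and $\tilde P$ are admissible pairs.*

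**Proof.** By Hurwitz's theorem, $\phi_r=W_rU_r$. Here $W_r$ is a real monic polynomial of fixed degree whose roots tend to $0$, and $U$ is admissible with $\bar U(0)\ne0$. This proves the first claim.

In the other two cases $\bar U(0)>0$, and $W_r$ is nonnegative on $\mathbb R$ or on $[0,\infty)$, respectively. So $W_r$ has the classical polynomial representation of the stated form. Its terms have bounded degree and are bounded by $W_r$ on $[0,1]$, so their coefficients converge along a subsequence. It remains to multiply the pairs by $\sqrt U$. □

**Lemma 5.2.** *Let $h=(h_r)$ be polynomials of degree at most two, not necessarily separable, that are nonnegative on $F$ and converge to $f$. Let $x$ be a zero of $f$. After passing to a subsequence, there is a neighborhood of $x$ on which $h$ has the form (4), with the $S_l$ sums of squares of admissible functions, and in which each $h_r$ has finitely many zeros.*

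**Proof.** By (d), the active slacks are part of a system of analytic coordinates centered at $x$. Let $M$ be the manifold defined by $s_k=0$ for all $k$ with $\lambda_k>0$. In these coordinates,

$$
h=h|_M+\sum_{k:\,\lambda_k>0}s_k\phi_k,\qquad\bar\phi_k(x)=\lambda_k>0 .
$$

So it suffices to prove both claims for $h|_M$. By (7), its limit is $(y-x)^TH(y-x)$.

Call a constraint *weak* if it is active and has multiplier zero. If at most one constraint is weak, the form $H$ is nonnegative on a half-space of the tangent space $T_xM$, hence on all of it. In that case its null space $\mathcal N$ in $T_xM$ satisfies

$$
\dim\mathcal N\le1.\tag{8}
$$

Indeed, if some $\nu_j<0$, then $H$ is nonsingular with one negative eigenvalue by Lemma 4.1, so it cannot vanish on a plane. If $\nu\ge0$, then $\mathcal N=T_xM\cap\mathrm{span}\{e_i:\nu_i=0\}$. When two $\nu_i$ vanish, (3) gives $\lambda>0$, and then $e_i\notin T_xM$ by (b).

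*Case 1: no weak constraint.* By (8), splitting reduces $h|_M$ to a nonnegative constant or a nonnegative function of one variable. In the latter case the limit is not identically zero, by Lemma 4.2. Lemma 5.1 applies.

*Case 2: one weak constraint, with slack $s$, and $H$ positive definite on $T$.* We split off all coordinates of $M$ except $s$. The remaining function is nonnegative for $s\ge0$, and Lemmas 4.2 and 5.1 apply again.

*Case 3: one weak constraint, with slack $s$, and $\mathcal N=\mathbb Rv$ with $0\ne v\in T$.* If $\lambda=0$, then $H$ would be semidefinite on $\mathbb R^n$ and nonsingular by (3), so $\mathcal N=\{0\}$. Hence the other constraint $g_k$ has $\lambda_k>0$, and $M=\{g_k=0\}$.

If $\nu\ge0$, then by (3) $v$ would be a multiple of some $e_i$, contrary to (b). So $H$ is nonsingular. Put $m=\frac12\nabla g_k(x)$ and $A=\frac12\nabla^2g_k$, and scale $v$ so that $Hv=m$.

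We first show that $f$ becomes negative on $M$ at order at most four. For any $v'$ with $2m^Tv'+v^TAv=0$, the manifold $M$ contains a curve $x+\delta(t)$ with $\delta=tv+t^2v'+O(t^3)$. Since $2m^T\delta=-\delta^TA\delta$ and $v^THv=0$,

$$
\begin{aligned}
f(x+\delta)&=(\delta-tv)^TH(\delta-tv)-t\,\delta^TA\delta\\
&=-t^3\,v^TAv+t^4\,(v'^THv'-2v^TAv')+O(t^5).
\end{aligned}\tag{9}
$$

Suppose that $v^TAv=0$. We claim that $Av$ is not a multiple of $m$. Otherwise $Av=\alpha Hv$ for some $\alpha$. As $v^THv=0$, the vector $v$ has at least two nonzero entries. Thus $a_{ki}=\alpha(\theta q_i+\lambda_ka_{ki})$ for two indices, and (c) gives $\theta=0$. Then $H=\lambda_kA$, and $g_k$ and $\nabla g_k$ both vanish at $x-\lambda_kv$, contrary to (d).

We can therefore choose a small $v'\perp m$ that makes the coefficient of $t^4$ in (9) negative. So, whether or not $v^TAv=0$, there are a curve and $\eta>0$ such that

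$$
f(x+\delta(t))\le-\eta t^4\quad\text{for all small $t$ of at least one sign.}\tag{10}
$$

Take coordinates $(t,s,z)$ on $M$ with $\partial/\partial t=v$ at $x$. Splitting off $z$ leaves a function $\Phi(t,s)$ that is nonnegative for $s\ge0$. Splitting off $s$ gives

$$
\Phi=e(t)+\rho(t,s)^2,\qquad \rho=\beta(t)+\sigma(t,s).
$$

Here $\beta=\rho(\cdot,0)$, and $\sigma$ is $s$ times an admissible function with positive limit. Since $v\in\mathcal N$, we have $\bar\beta=O(t^2)$.

By Lemmas 4.2 and 5.1, $\Phi(t,0)=e+\beta^2=|P|^2$. In particular $\bar e\ge-\bar\beta^2$. Together with (10), this gives $\bar e=-\eta't^4+O(t^5)$ with $\eta'>0$.

Where $\beta(t)\le0$, the root of $\rho(t,\cdot)$ is nonnegative, so $e(t)\ge0$. Hence $\beta+|P|\ge0$ for all small $t$. These facts imply

$$
\bar P=O(t^2),\qquad \bar\beta''(0)>|\bar P''(0)| .
$$

On a fixed interval, $\beta_r+\zeta^TP_r$ is therefore convex in $t$ for all $|\zeta|\le1$ and all large $r$. Its maximum over $\zeta$ is $\beta_r+|P_r|\geq0$. By the minimax theorem there are $\zeta_r$ with $|\zeta_r|\le1$ such that

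$$\mu:=\beta+p\ge0,\qquad\text{where } p:=\zeta^TP.$$

We may assume that $\zeta_r$ converges. Now

$$
\Phi=(|P|^2-p^2)+(\sigma-p)^2+2\mu\sigma .
$$

The first term equals $(1-|\zeta|^2)|P|^2+(\zeta_1P_2-\zeta_2P_1)^2$. Since $\bar\mu''(0)>0$, Lemma 5.1 shows that $\mu$ is a sum of squares. This is the required representation.

At a zero with $s\geq 0$, either $\mu(t)=0$ or $\Phi(t,0)=0$, and the equation $\sigma=p$ determines $s$. So there are finitely many zeros.

*Case 4: two weak constraints.* Here $\lambda=0$, and $H$ is nonsingular by (3).

If $H\succ0$, then $x$ is the only zero of $f$. Minimizers $x_r$ of $h_r$ over $F$ tend to $x$, and by (d) their multipliers $\lambda_r$ tend to $0$. Therefore

$$h_r=h_r(x_r)+(y-x_r)^TH_r(y-x_r)+\lambda_r^Ts,\qquad H_r\to H,$$

which proves both claims.

Now suppose that $H$ is not positive definite. It is nonnegative on the tangent cone of $F$ at $x$. This cone has interior points and is invariant under translations by $T$. So $v\in T$ and $v^THv=0$ imply $Hv=0$, that is, $v=0$.

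We may thus split off all coordinates except $s_1,s_2$. This leaves a function $\Phi(s_1,s_2)$ that is nonnegative on the quadrant. The quadratic part $\alpha s_1^2+2\beta s_1s_2+\gamma s_2^2$ of $\bar\Phi$ is a Schur complement of $H$. It is nonnegative on the quadrant and not positive semidefinite, so $\alpha,\gamma\ge0$ and $\beta>\sqrt{\alpha\gamma}$.

By Lemmas 4.2 and 5.1,

$$
\Phi(s_1,0)=|P|^2+s_1|\tilde P|^2,\qquad \Phi(0,s_2)=|R|^2+s_2|\tilde R|^2 .
$$

Since $|P(0)|=|R(0)|$, we may rotate $R$ so that $P(0)=R(0)$. The function

$$
\Phi-|P(s_1)+R(s_2)-P(0)|^2-s_1|\tilde P(s_1)|^2-s_2|\tilde R(s_2)|^2
$$

vanishes on both axes, so it equals $s_1s_2\chi$ with $\chi$ admissible. We have $\bar P(0)=0$, $|\bar P'(0)|^2\le\alpha$ and $|\bar R'(0)|^2\le\gamma$. Hence

$$\bar\chi(0)=2\beta-2\bar P'(0)^T\bar R'(0)>0,$$

and $\chi$ is a square. All zeros lie on the axes, where there are finitely many. □

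## 6. The case of arbitrary linear terms

Obtaining degree bounds by enlarging the ring of coefficients is an idea from Scheiderer [17], also used in [9]. Steps 3 and 5 below follow the pattern of his local–global principle [16] (see also [13, Ch. 9]). Steps 1 and 4 allow us to use it with the analytic certificates of Lemma 5.2.

A *preordering* $\mathcal T$ of a commutative $\mathbb R$-algebra $\mathcal A$ is a subset that contains all squares and is closed under sums and products. It is *archimedean* if for each $a\in\mathcal A$ there is an integer $N$ with $N-a\in\mathcal T$. We use the abstract Positivstellensatz and the archimedean representation theorem [13, Chs. 2 and 5], in the following forms.

**(P1)** If $\psi(a)=0$ for every ring homomorphism $\psi$ from $\mathcal A$ to a real closed field with $\psi(\mathcal T)\ge0$, then $-a^{2N}\in\mathcal T$ for some $N\ge1$.

**(P2)** If $\mathcal T$ is archimedean and $\psi(a)>0$ for every ring homomorphism $\psi:\mathcal A\to\mathbb R$ with $\psi(\mathcal T)\ge0$, then $a\in\mathcal T$.

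**Proof of Theorem 3.1(i).** Suppose the claim is false. Then there are $Q_r\to\mathrm{Diag}(q)$ and polynomials $h_r=\theta_ry^TQ_ry+2c_r^Ty+c_{0r}$ that are nonnegative on $F$, with $h_r\notin\mathcal T_r$. We scale them to have coefficient norm one. Since $q\neq0$, a subsequence converges to a nonzero $f$ of the form (6).

*Step 1: following the zeros.* Let $\Sigma$ be the compact semialgebraic set of polynomials of degree at most two that are nonnegative on $F$ and within distance $\delta$ of $f$.

For small $\delta$, every member of $\Sigma$ has finitely many zeros. Otherwise some sequence with infinitely many zeros would tend to $f$. Its zeros would approach the finitely many zeros of $f$, contradicting Lemma 5.2. We may assume that all $h_r$ lie in $\Sigma$.

The set $Z=\{(p,y)\in\Sigma\times F:p(y)=0\}$ is compact and semialgebraic, with finite fibers over $\Sigma$. By semialgebraic triviality and triangulation [3, Ch. 9], we can triangulate $\Sigma$ so that, over each open simplex, $Z$ is a finite union of graphs of continuous semialgebraic maps.

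Each such map extends continuously to the closed simplex. Indeed, its cluster set at a boundary point is nonempty, connected, and contained in a finite fiber. It then extends to $\Sigma$ by the semialgebraic Tietze theorem [3, §2.6]. We obtain continuous semialgebraic maps $\xi_1,\dots,\xi_\ell:\Sigma\to\mathbb R^n$ such that

$$
p\in\Sigma,\ y\in F,\ p(y)=0\ \Longrightarrow\ y\in\{\xi_1(p),\dots,\xi_\ell(p)\}.\tag{11}
$$

The graph of $\xi=(\xi_1,\dots,\xi_\ell)$ is closed and semialgebraic. So it is a finite union of sets, each defined by finitely many weak polynomial inequalities [3, §2.7]. Passing to a subsequence, we assume that all points $(h_r,\xi(h_r))$ lie in one such set $G$.

*Step 2: local certificates on a grid.* Let $\Gamma=\prod_{i=1}^n\{\xi_{1i}(f),\dots,\xi_{\ell i}(f)\}$. After passing to a further subsequence, $h=(h_r)$ has the form (4), with admissible sums of squares, near every $x\in\Gamma$:

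- If $x$ is a zero of $f$ in $F$, this is Lemma 5.2.
- If $f(x)>0$, then $h$ is a square near $x$.
- If $s_k(x)<0$, write $h=(h+C)+s_k\cdot(-C/s_k)$ with a large constant $C$.

We may take the neighborhoods to be the components of $\Omega=\prod_i\Omega_i$, where each $\Omega_i\subset\mathbb C$ is a union of small disjoint discs.

*Step 3: an ideal of monic polynomials.* Let $B$ be the ring of bounded real sequences, and let $\mathcal A=B[y]$, so that $h\in\mathcal A$. Let $\mathcal T$ be the preordering of $\mathcal A$ generated by $s_1,s_2$.

Nonnegative elements of $B$ are squares, and by Assumption 2.1(a) we have $C-\|y\|^2\in\mathcal T$ for some $C$. The elements that are bounded above and below with respect to $\mathcal T$ form a subring, so $\mathcal T$ is archimedean.

Regard $\xi_{li}=(\xi_{li}(h_r))_r$ as an element of $B$, and put
$$E_i=\prod_{l=1}^\ell(y_i-\xi_{li}).$$
Let $\psi$ be a ring homomorphism from $\mathcal A$ to a real closed field $K$ with $\psi(\mathcal T)\ge0$. Then $\psi(y)$ satisfies the inequalities defining $F$. Since $\psi$ preserves weak inequalities in $B$, the images of $\xi$ and of the coefficients of $h$ satisfy the inequalities defining $G$.

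By Tarski's transfer principle, the definition of $\Sigma$ and (11) remain valid over $K$. Hence

$$
\psi(h)\ge0,\qquad\text{and}\qquad\psi(h)=0\ \Longrightarrow\ \psi(E_i)=0\ \text{ for all }i.\tag{12}
$$

Apply (P1) to the preordering $\mathcal T'=\mathcal T+h^2\mathcal A$. For some $N$, all the $E_i^{2N}$ lie in $\mathcal T'\cap(-\mathcal T')$, which is an ideal. Therefore

$$
J:=(E_1^{2N},\dots,E_n^{2N})\subseteq\mathcal T'.
$$

*Step 4: interpolation.* After dropping finitely many $r$, the roots of the polynomials $E_{i,r}$ stay in a compact subset of $\Omega_i$.

For each admissible function $\phi$ that is squared in Step 2, replace $\phi_r$ by its remainder modulo $E_{1,r}^{2N}(y_1),\dots,E_{n,r}^{2N}(y_n)$. This remainder is the tensor Hermite interpolant of $\phi_r$ on $\Omega$. It is a real polynomial of bounded degree. By Hermite's contour integral formula, its coefficients are bounded in $r$.

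With these replacements, the expression (4) becomes an element $\tau\in\mathcal T$. Taking remainders respects sums and products, so $h_r-\tau_r$ has remainder zero for every $r$. Division by the monic polynomials $E_i^{2N}$ can be carried out in $B[y]$. Thus $h-\tau\in J$, and

$$h\in\mathcal T+h^2\mathcal A.$$

*Step 5: removing the multiple of $h^2$.* Since $\mathcal T$ is archimedean, the last relation gives $h(1+Ch)\in\mathcal T$ for some positive integer $C$. By (12), there is an integer $D$ such that $0\le\psi(h)<D$ for all $\psi$ as in (P2). Define the real polynomials

$$
U(t)=(1-t/D)^{2CD},\qquad V(t)=\frac{1-(1+Ct)U(t)}{t}.
$$

Then $V(0)=C>0$. On $(0,D)$ we have $U\le e^{-2Ct}<1/(1+Ct)$, so $V>0$ there as well. By (P2), $V(h)\in\mathcal T$. As $U(h)$ is a square,

$$
h=V(h)\,h^2+U(h)\,h(1+Ch)\in\mathcal T .
$$

This representation involves finitely many elements of $B[y]$. Reading it at index $r$, we find one $d$ with $h_r\in\mathcal T_d$ for every $r$ in the subsequence. This contradicts $h_r\notin\mathcal T_r$. □
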